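# How Many Minima Does a Product Need? Exact Approximation Orders for Linear Combinations of Min-Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy networks built from functions of one variable, minima, and a final maximum are universal approximators, but they approximate even the product $x_1\cdots x_n$ slowly. We determine how much is gained when the final maximum is replaced by a linear combination. With $m$ minima, and with continuous membership functions having at most $k$ monotone pieces, the best uniform error for the product on $[0,1]^n$ has the exact order
$$\max_{2\le d\le n}k^{-d}\,m^{-d/(d-1)},$$
provided that $m\ge C(n,\eta)(\log 2k)^{1+\eta}$ for a fixed $\eta>0$. If $k$ is unrestricted, accuracy $\varepsilon$ takes $(\log(1/\varepsilon))^{1+o(1)}$ minima.

When $k$ is at most a fixed power of $m$, the displayed order holds for each infinitely differentiable non-additive function, with $n$ replaced by the largest number of interacting variables. A key step is a construction of $m$ weighted parallel segments that reproduce the volumes of all axis-parallel boxes in the cube with error $O(m^{-n/(n-1)})$, with no logarithmic factor.

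## 1 Formulation of the Problem: From Universal Approximation to Its Cost

**Need for fast data processing.** A real-time system should use few layers of cheap operations. Kreinovich, Nguyen, and Sriboonchitta [6] derive both neural and fuzzy techniques from this requirement. They consider linear (L) layers, layers of non-linear functions of one variable (NL), and Min and Max layers. In the fuzzy case, the shortest universal approximators with one NL layer are the NL-Min-Max networks
$$\max_{1\le l\le m}\ \min\bigl(\varphi_{l1}(x_1),\dots,\varphi_{ln}(x_n)\bigr)$$
and the dual NL-Max-Min networks. Each of the $m$ inner terms represents a rule, and the $\varphi_{li}$ are membership functions.

**Multiplication as a test.** To show that a shorter network is not universal, [6] repeatedly shows that it cannot approximate multiplication. This test is natural, since the product is the main alternative to the minimum as a fuzzy "and"-operation. For the networks that pass the test, we can ask how many rules they need to pass it.

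**Mixing the two kinds of layers.** Example 3 of [6] proposes combining Min and Max layers with a linear layer. The Min-Max-L and Max-Min-L schemes considered there are not universal. If, however, we keep the NL layer of a fuzzy network and replace only its last layer, we get an NL-Min-L network:
$$F(x)=w_0+\sum_{l=1}^m w_l\cdot\min\bigl(\varphi_{l1}(x_1),\dots,\varphi_{ln}(x_n)\bigr).\tag{1}$$
It still has three layers, with one NL layer. How much more accurate can it be, and how does the answer depend on the shape of the membership functions?

**What is known.** Sugeno controllers with a bounded number of rules are nowhere dense [11]. For sums of $m$ ridge functions [4, 8], and for sums of $m$ products of univariate functions [9], the worst-case error on functions of smoothness $r$ has order $m^{-r/(n-1)}$. These results do not cover sums of minima.

Closer results concern the uniform distribution on the cube, whose distribution function is the product. Distributions carried by finitely many segments approximate it arbitrarily well; in the plane, this is the density theorem for shuffles of Min [10]. Low-discrepancy point sets [5], with each point read as a crisp rule, give the error $O(m^{-1}(\log m)^{n-1})$.

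The closest work known to us is that of Taschner [13] and Drmota [2] on the discrepancy of a curve of length $s$. The lower bound of order $s^{-n/(n-1)}$ for boxes comes from this theory, and [2] shows bounds of this kind to be sharp up to logarithmic factors. In a different model, deep ReLU networks, oscillating functions are known to make multiplication cheap [15].

**What this paper does.** We find the error of the networks (1), up to constant factors, in terms of both the number $m$ of rules and the number $k$ of monotone pieces of a membership function. Section 2 does this for the product, when $m$ is somewhat larger than $\log k$. Section 3 does it for each infinitely differentiable non-additive function, when $k$ is at most a power of $m$. Section 4 presents the geometric fact behind the upper bounds.

*Comment.* We have not found these matching bounds in the literature. The proofs borrow four ideas: fooling sets [7]; Poisson summation over a well-chosen lattice, as in Frolov's cubature [3] (see also [1] for linear flows); Quenouille's jackknife [12]; and Toom's multiplication by interpolation [14]. We prove everything that we need from them.

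## 2 A Linear Last Layer Makes Multiplication Cheaper: Main Results

**Notation.** We fix $n\ge2$, write $\Pi_n(x)=x_1\cdots x_n$, and measure errors in the uniform norm on $[0,1]^n$. Logarithms are binary. Positive constants $c$ and $C$ depend only on $n$, unless stated otherwise.

**A benchmark: min-max networks.** For comparison, we begin with an elementary bound for the two fuzzy networks of [6].

**Proposition 1.** *Every NL-Min-Max or NL-Max-Min network with $m$ rules approximates $\Pi_n$ with error at least $c\,m^{-1/(n-1)}$, whatever its membership functions are.*

**How to measure the complexity of a membership function.** Words like "large" are described by monotone functions. Words like "medium" are described by functions with two monotone pieces. We therefore count monotone pieces.

**Definition.**

- *A function $\varphi:[0,1]\to[0,1]$ is a $k$-piece function if it is continuous and $[0,1]$ can be divided into at most $k$ intervals on each of which $\varphi$ is (non-strictly) monotone.*
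- *By $E(f;m,k)$ we denote the infimum of $\|f-F\|$ over all networks (1) with $m$ rules, real weights, and $k$-piece membership functions. We put $E(f;m,\infty)=\inf_kE(f;m,k)$.*
- *For $D\ge2$, we put*
$$\Phi_D(m,k)=\max_{2\le d\le D}k^{-d}\,m^{-d/(d-1)}.$$

Allowing real-valued $\varphi_{li}$ would change nothing, since a common shift and re-scaling can be absorbed into the weights.

**Proposition 2.**

- *For all $m,k\ge1$, we have $E(\Pi_n;m,k)\ge c\,\Phi_n(m,k)$.*
- *For every $\eta>0$ there is a constant $C(n,\eta)$ such that $E(\Pi_n;m,k)\le C\,\Phi_n(m,k)$ whenever $m\ge C(n,\eta)(\log 2k)^{1+\eta}$.*

**Case of simple membership functions.** For fixed $k$, in particular for monotone and for unimodal functions, the error has the exact order $m^{-n/(n-1)}$. This is smaller than the bound of Proposition 1 by a factor of order $m$. Our construction for $k=1$ uses only positive weights and ramp functions that rise from 0 to 1.

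**Case of oscillating membership functions.** When $k$ grows, different terms of $\Phi_n$ take turns. For $n=3$, in the range of Proposition 2, the order is
$$k^{-3}m^{-3/2}\ \text{ if }k\le\sqrt m,\qquad\qquad (km)^{-2}\ \text{ if }k\ge\sqrt m.$$
In general there are $n-1$ regimes. The term with index $d+1$ gives way to the term with index $d$ at $k=m^{1/(d(d-1))}$. Once $k\ge\sqrt m$, the order is $(km)^{-2}$, so the exponents no longer depend on the number of inputs.

**What if the number of pieces is unlimited.** Then the error decreases almost exponentially.

**Proposition 3.** *For every $\eta\in(0,1)$ and all sufficiently large $m$,*
$$\tfrac14\cdot64^{-m}\le E(\Pi_n;m,\infty)\le 2^{-m^{1-\eta}}.$$
*The lower bound holds for all $m\ge1$ and for arbitrary membership functions.*

*Comment.* Thus accuracy $\varepsilon$ takes $(\log(1/\varepsilon))^{1+o(1)}$ rules, whereas min-max networks need at least $c\,\varepsilon^{-(n-1)}$.

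It also follows that the restriction on $m$ in Proposition 2 is almost necessary. For $k=16^m$, we have $\Phi_n(m,k)\le256^{-m}$, which is of smaller order than the true error. We leave open whether one can take $\eta=0$ in Proposition 2.

## 3 What Happens for Other Smooth Functions?

**Formulation of the problem.** The product is a very special function. We could expect other functions to be easier or harder to approximate. It turns out that for a smooth function, the order of the error is determined by one integer.

**Definition.** *Let $f$ be the restriction to $[0,1]^n$ of an infinitely differentiable function on $\mathbb R^n$. For $S\subseteq\{1,\dots,n\}$, let $\partial_Sf$ be the result of differentiating $f$ once in each variable $x_i$, $i\in S$. The interaction order of $f$ is the largest $|S|$ for which $\partial_Sf$ is not identically zero on the cube (and 0 if $f=0$).*

Functions of interaction order at most 1 are additive, i.e., are sums of smooth functions of one variable. They are computed exactly by $2n$ rules with monotone membership functions. All other functions are covered by the following result.

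**Proposition 4.** *Let $f$ be infinitely differentiable, with interaction order $D\ge2$, and let $A>0$. There are positive constants $c(f)$ and $C(f,A)$ such that, for all $m\ge1$ and $1\le k\le m^A$,*
$$c(f)\,\Phi_D(m,k)\le E(f;m,k)\le C(f,A)\,\Phi_D(m,k).$$

**Discussion.** Both bounds hold for each individual function and for every $m$. For fixed $k$, the only possible orders are therefore
$$m^{-2},\quad m^{-3/2},\quad m^{-4/3},\quad\dots,\quad m^{-n/(n-1)}.$$
Even analyticity does not improve them. In contrast, for sums of ridge functions or of products, the error for an infinitely differentiable function decreases faster than every power of $m$ [4, 9].

*Comment.* The lower bounds in Propositions 2–4 concern the networks (1). We do not claim them for systems that also divide by the sum of the rule degrees, as centroid defuzzification does.

## 4 Auxiliary Result: How Evenly Can Segments Fill a Cube

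**Main idea.** A minimum of ramp functions is the distribution function of a mass spread along a diagonal segment. So, to approximate the product, we should imitate the volume by a few such masses.

**Definition.** *A segment is a map $y(t)=u+\lambda t\cdot(1,\dots,1)$ from $[0,1]$ into $[0,1]^d$, with $\lambda>0$. A segment measure is given by finitely many segments $y^{(l)}$ and weights $v_l>0$, through the formula*
$$\int H\,d\mu=\sum_lv_l\int_0^1H\bigl(y^{(l)}(t)\bigr)\,dt.$$
*A corner box is a set $[0,b_1)\times\dots\times[0,b_d)$ with all $b_a\in[0,1]$.*

**Proposition 5.** *For every $d\ge2$ there is a constant $C_d$ with the following property. For every real $M>0$, some segment measure $\mu_M$ with at most $M$ segments satisfies*
$$|\mu_M(B)-\operatorname{vol}(B)|\le C_d\,M^{-d/(d-1)}$$
*for all corner boxes $B$.*

**Discussion.** By inclusion-exclusion, the same order holds for all axis-parallel boxes in the cube. By the lower bound of Proposition 2 with $k=1$, it cannot be improved.

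We can also traverse the segments one after another, spending time proportional to $v_l$ on the $l$-th segment and negligible time in between. This gives a curve of length $O(M)$ with box discrepancy $O(M^{-d/(d-1)})$. So, for axis-parallel boxes, the curve problem mentioned in Section 1 needs no logarithmic factor in any dimension.

## A Proofs

We write $\mathbf 1[\cdot]$ for the indicator of a condition. For $s_1,\dots,s_n\in[0,1]$, we have
$$\min(s_1,\dots,s_n)=\int_0^1\prod_{i=1}^n\mathbf 1[t<s_i]\,dt.\tag{2}$$
The proof of Proposition 2 uses Proposition 5, whose proof is independent of all the others.

### Proof of Proposition 1

Let $N$ be the least positive integer with $\binom{N+n-1}{n-1}>m$. Then $N\le Cm^{1/(n-1)}$. Consider the points with coordinates $2^{-q_i/N}$, where the $q_i$ are non-negative integers with sum $N$. There are more than $m$ such points, and $\Pi_n=1/2$ at each of them.

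Suppose that an NL-Min-Max network has error $\varepsilon$. At two of these points, $x\ne x'$, the maximum is attained by the same rule. Let $x''$ be their coordinate-wise minimum. Each coordinate of $x''$ comes from $x$ or from $x'$, so this rule has value at least $1/2-\varepsilon$ at $x''$. On the other hand, $\Pi_n(x'')\le2^{-1-1/N}$. Hence
$$2\varepsilon\ge\tfrac12(1-2^{-1/N})\ge\frac1{4N}.$$

For an NL-Max-Min network, take two points at which the same rule attains the minimum. At their coordinate-wise maximum, the output is at most $1/2+\varepsilon$, while $\Pi_n\ge2^{-1+1/N}$. Again $2\varepsilon\ge1/(4N)$. ∎

### Proof of Proposition 2

**Part 1: the lower bound.** We prove it in a form that also serves for Proposition 4.

**Lemma 1.** *Let $2\le d\le n$, and let $f$ be smooth. Suppose that after fixing $n-d$ variables, the mixed derivative of $f$ in the other $d$ variables has absolute value at least $\gamma>0$ on a cube of side $\delta$ in $[0,1]^d$. Then*
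$$E(f;m,k)\ge\gamma\Bigl(\frac{\delta}{4k}\Bigr)^d(dm)^{-d/(d-1)}.$$

*Proof.* Call the free variables $x_1,\dots,x_d$. In each rule, the fixed variables contribute a constant. The minimum of this constant and a $k$-piece function is a $k$-piece function. So each rule takes the form $\min_{i\le d}\varphi_i(x_i)$, with $k$-piece functions $\varphi_i$.

Divide the cube into $N^d$ equal cells, with nodes $z_{i,0}<\dots<z_{i,N}$ on the $i$-th axis. The *mixed difference* of a function over a cell is the alternating sum of its values at the $2^d$ corners. By (2), the mixed difference of a rule over the cell $(q_1,\dots,q_d)$ equals
$$\int_0^1\prod_{i=1}^d\Bigl(\mathbf 1[t<\varphi_i(z_{i,q_i})]-\mathbf 1[t<\varphi_i(z_{i,q_i-1})]\Bigr)dt.$$
The $i$-th factor is non-zero exactly on an interval $I_{i,q_i}$ of the form $[a,b)$, possibly empty.

For fixed $t$ and $i$, the function $\mathbf 1[t<\varphi_i(\cdot)]$ changes its value at most once on each monotone piece. So $t$ belongs to $I_{i,q}$ for at most $k$ indices $q$.

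If the mixed difference is non-zero, then $\bigcap_iI_{i,q_i}$ is non-empty, and so it contains the left endpoint of one of these $d$ intervals. This interval can be chosen in at most $dN$ ways. After that, each of the other $d-1$ indices can be chosen in at most $k$ ways. Thus a rule has a non-zero mixed difference over at most $dNk^{d-1}$ cells.

Take $N=\lfloor k(dm)^{1/(d-1)}\rfloor+1$. Then $m\cdot dNk^{d-1}<N^d$, so the mixed difference of the whole network $F$ vanishes over some cell. The mixed difference of $f$ over this cell is the integral of its mixed derivative, which has constant sign. Hence $2^d\|f-F\|\ge\gamma(\delta/N)^d$. It remains to use $N\le2k(dm)^{1/(d-1)}$. ∎

For $\Pi_n$, we set $n-d$ variables equal to 1 and apply the lemma with $\gamma=\delta=1$, for each $d=2,\dots,n$. This proves the first statement.

**Part 2: the upper bound for $k=1$.** For a segment $y(t)=u+\lambda t\cdot(1,\dots,1)$ and a coordinate $a$, define the ramp
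$$G_a(s)=\min\bigl(1,\max(0,(s-u_a)/\lambda)\bigr).$$
It is continuous and non-decreasing, with $G_a(0)=0$ and $G_a(1)=1$. For $t\in[0,1)$,
$$\mathbf 1[y_a(t)<s]=\mathbf 1[t<G_a(s)].\tag{3}$$
Take the measure $\mu_m$ from Proposition 5, with $d=n$, and let $G^{(l)}_i$ be the ramps of its $l$-th segment. By (2) and (3),
$$\mu_m\bigl([0,x_1)\times\dots\times[0,x_n)\bigr)=\sum_lv_l\min_iG^{(l)}_i(x_i).$$
This network differs from $\Pi_n$ by at most $Cm^{-n/(n-1)}=C\,\Phi_n(m,1)$.

**Part 3: three lemmas for $k\ge2$.** We will split the product into a main term, which can be computed exactly, and corrections. Each correction will be a $d$-dimensional integral of size $O(k^{-d})$, to which Proposition 5 applies. The first lemma provides the splitting.

**Lemma 2.** *For bounded measurable functions $A_1,\dots,A_n$ on $[0,1)$, the difference*
$$\prod_{i=1}^n\int_0^1A_i(y)\,dy-\int_0^1\prod_{i=1}^nA_i(y)\,dy$$
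*is a finite linear combination of integrals*
$$\int_{[0,1)^d}\ \prod_{i\in J}\bigl(A_i(y_{a_i})-A_i(y_{b_i})\bigr)\prod_{i\notin J}A_i(y_{a_i})\,dy,\tag{4}$$
*where $J\subseteq\{1,\dots,n\}$, $2\le d\le|J|$, and $a_i,b_i\in\{1,\dots,d\}$. The list of terms and their coefficients depend only on $n$.*

*Proof.* Let $y_1,\dots,y_n$ be independent and uniform on $[0,1)$. For $1\le p\le n$, put
$$\bar A_{i,p}=\frac1p\sum_{a=1}^pA_i(y_a),\qquad T(p)=\mathbb E\prod_{i=1}^n\bar A_{i,p}.$$

A map from an $r$-element set to $\{1,\dots,p\}$ partitions this set into its non-empty fibers. For $r\ge1$, the proportion of maps that induce a given partition with $b$ blocks is
$$\frac{p(p-1)\cdots(p-b+1)}{p^r}=\tau^{\,r-b}\prod_{j=1}^{b-1}(1-j\tau),\qquad\tau=\frac1p.\tag{5}$$
This is a polynomial in $\tau$ of degree at most $r-1$. At $\tau=0$, it equals 1 if $b=r$, and 0 otherwise.

Expand the product in $T(p)$, and group the terms by the induced partition. By (5), $T(p)=U(1/p)$ for a polynomial $U$ of degree at most $n-1$, with
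$$U(0)=\prod_i\int A_i,\qquad U(1)=\int\prod_iA_i.$$
Newton's interpolation formula at the nodes $1,\frac12,\dots,\frac1n$ expresses $U(0)-U(1)$ as a fixed linear combination of the divided differences
$$U\bigl[1,\tfrac12,\dots,\tfrac1d\bigr]=\sum_{p=1}^d\kappa_{dp}\,T(p),\qquad d=2,\dots,n.\tag{6}$$
The coefficients $\kappa_{dp}$ depend only on $d$ and $p$. They annihilate every polynomial in $1/p$ of degree at most $d-2$.

Fix $d$. For $p\le d$, write
$$\bar A_{i,p}=\bar A_{i,d}+\frac1p\sum_{a=1}^p\bigl(A_i(y_a)-\bar A_{i,d}\bigr).$$
Multiplying out gives $T(p)=\sum_JT_J(p)$, where $J$ runs over the subsets of $\{1,\dots,n\}$ and
$$T_J(p)=p^{-|J|}\sum_{a:J\to\{1,\dots,p\}}\mathbb E\Bigl[\prod_{i\in J}\bigl(A_i(y_{a_i})-\bar A_{i,d}\bigr)\prod_{i\notin J}\bar A_{i,d}\Bigr].$$
The averages $\bar A_{i,d}$ are symmetric in $y_1,\dots,y_d$. So each expectation depends only on the partition of $J$ induced by $a$. By (5), for non-empty $J$, the value $T_J(p)$ is a polynomial in $1/p$ of degree at most $|J|-1$. Also, $T_\emptyset(p)$ is constant.

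Therefore all sets with $|J|<d$ drop out of (6). In the remaining terms, substitute
$$A_i(y_a)-\bar A_{i,d}=\frac1d\sum_{b=1}^d\bigl(A_i(y_a)-A_i(y_b)\bigr)$$
for $i\in J$, and the definition of $\bar A_{i,d}$ for $i\notin J$. Expanding, we get integrals of the form (4). ∎

The next lemma will be used for the main term.

**Lemma 3.** *For $\eta>0$ and $p\ge1$, the function $Q_1\cdots Q_n$ on $\{0,\dots,2^p-1\}^n$ is a linear combination of $O(p^{1+\eta})$ functions $\chi_1(Q_1)\cdots\chi_n(Q_n)$, where all $\chi_i$ take values in $\{0,1\}$. The implied constant depends only on $n$ and $\eta$.*

*Proof.* Fix an integer $g\ge2$ with $n\le g^{\eta/2}$. Let $R$ be the least positive integer with $g^R\ge p$, so that $g^R\le gp$. For $j\in\{0,\dots,g-1\}^R$, let $\sigma_j(Q)$ be the binary digit of $Q$ in position $j_1+j_2g+\dots+j_Rg^{R-1}$. Put
$$P_Q(z)=\sum_j\sigma_j(Q)\,z_1^{j_1}\cdots z_R^{j_R}.$$
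Then $Q=P_Q(z^*)$ at the point $z^*=(2,2^g,\dots,2^{g^{R-1}})$.

The polynomial $P_{Q_1}\cdots P_{Q_n}$ has degree less than $ng$ in each variable. By Lagrange interpolation, its value at $z^*$ is a fixed linear combination of its values on the grid $\{0,\dots,ng-1\}^R$. This grid has $(ng)^R\le(gp)^{1+\eta/2}$ points.

At a grid point $z$, each $P_{Q_i}(z)$ is an integer between 0 and $g^R(ng)^{gR}$. So it has $O(R)$ binary digits, each of which is a $\{0,1\}$-valued function of $Q_i$. Expanding the product in these digits gives $O(R^n)$ terms per grid point. Since $R=O(\log 2p)$, the total is $O(p^{1+\eta})$. ∎

We now define the functions $A_i$. Choose $K=2^L$, with an integer $L\ge0$, so that $2K\le k<4K$. Write $x\in[0,1]$ as $(q+s)/K$, with $q\in\{0,\dots,K-1\}$ and $s\in[0,1]$. Put
$$\theta_0(s)=\min(2s,1),\qquad\theta_1(s)=\max(2s-1,0),$$
and, for $e\in\{0,1\}$ and $y\in[0,1)$,
$$Q_e(x,y)=q+\mathbf 1[y<\theta_e(s)]\in\{0,\dots,K\}.$$
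When $x$ has two representations, they give the same value. Since $\theta_0(s)+\theta_1(s)=2s$, we have
$$x=\frac12\sum_{e=0}^1\int_0^1\frac{Q_e(x,y)}{K}\,dy.\tag{7}$$

Divide $[0,1]$ into $2K$ closed intervals of equal length. Call a function $h(x,t)$ on $[0,1]\times[0,1)$ *admissible* if
$$h(x,t)=\mathbf 1[t<\beta(x)]-\mathbf 1[t<\alpha(x)],$$
where $\alpha,\beta:[0,1]\to[0,1]$ are continuous and are monotone on each of these intervals. By (2), for admissible $h_1,\dots,h_n$, the function
$$\int_0^1\prod_{i=1}^nh_i(x_i,t)\,dt\tag{8}$$
is a signed sum of $2^n$ rules with $k$-piece membership functions.

**Lemma 4.** *Let $y(t)$ be a segment, let $a$ and $b$ be coordinates, and let $\chi:\{0,\dots,K\}\to\{0,1\}$. Then the functions*
$$\chi\bigl(Q_e(x,y_a(t))\bigr)\qquad\text{and}\qquad Q_e(x,y_a(t))-Q_e(x,y_b(t))$$
*are admissible. In particular, taking $y_a(t)=t$, the function $\chi(Q_e(x,t))$ is admissible.*

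*Proof.* The $2K$ intervals are alternately *active*, where $\theta=\theta_e(s)$ rises from 0 to 1, and *idle*, where it is constantly 0 or constantly 1.

On an active interval, we use (3). For the first function, we choose $(\alpha,\beta)$ as follows:

| $(\chi(q),\chi(q+1))$ | $(0,0)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| $(\alpha,\beta)$ | $(0,0)$ | $(0,1)$ | $(0,G_a(\theta))$ | $(G_a(\theta),1)$ |

For the second function, we choose $(\alpha,\beta)=(G_b(\theta),G_a(\theta))$. All these choices are continuous and monotone in $x$.

On an idle interval, including its endpoints, $Q_e$ depends neither on $x$ nor on $y$. So the function in question is identically 0 or identically 1 there. A pair $(\alpha,\beta)\in[0,1]^2$ represents the constant 0 exactly when $\alpha=\beta$, and the constant 1 exactly when $(\alpha,\beta)=(0,1)$. Both sets of pairs are convex.

We can therefore join, linearly, the pairs already assigned to the two endpoints of an idle interval, without changing the represented function. If the idle interval has only one active neighbor, we keep the pair constant. ∎

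**Part 4: the upper bound for $k\ge2$.** By (7), $\Pi_n(x)$ is the average, over $(e_1,\dots,e_n)\in\{0,1\}^n$, of the products $\prod_i\int A_i$, where
$$A_i(y)=Q_{e_i}(x_i,y)/K.$$
We apply Lemma 2 to each of these $2^n$ products.

*The main term.* Apply Lemma 3 with $p=L+1\le\log 2k$. Together with Lemma 4, it shows that $\int\prod_iA_i$ is a linear combination of $O((\log 2k)^{1+\eta})$ functions of the form (8). So this term is computed exactly by $O((\log 2k)^{1+\eta})$ rules.

*The corrections.* Consider an integral (4). Let $\chi_r(Q)$ be the binary digit of $Q$ with place value $2^{L-r}$, so that $Q/K=\sum_{r=0}^L2^{-r}\chi_r(Q)$. Expanding the factors with $i\notin J$, we rewrite (4) as
$$K^{-|J|}\sum_j2^{-|j|}\int_{[0,1)^d}H_j(x,y)\,dy.\tag{9}$$
Here $j=(j_i)_{i\notin J}$ has entries in $\{0,\dots,L\}$, $|j|$ is the sum of these entries, and
$$H_j(x,y)=\prod_{i\in J}\bigl(Q_{e_i}(x_i,y_{a_i})-Q_{e_i}(x_i,y_{b_i})\bigr)\prod_{i\notin J}\chi_{j_i}\bigl(Q_{e_i}(x_i,y_{a_i})\bigr).$$
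Let $M>0$. In the $j$-th integral of (9), replace $dy$ by the measure $\mu_{M_j}$ from Proposition 5, with $M_j=M\cdot2^{-|j|/4}$.

By Lemma 4, the integral of $H_j$ along one segment has the form (8). So the modified sum is a network with at most
$$2^n\sum_jM\cdot2^{-|j|/4}\le CM$$
rules. The constant does not depend on $L$, since the sum is bounded by a product of convergent geometric series.

To estimate the error, fix $x$. As a function of $y$, each factor of $H_j$ is a difference of two indicators of the form $\mathbf 1[y_a<s]$, with $s\in[0,1]$. For $i\in J$, this follows from the definition of $Q_e$. For $i\notin J$, it follows from the last statement of Lemma 4.

Hence $H_j(x,\cdot)$ is a signed sum of $2^n$ indicators of corner boxes. Since $|J|\ge d$, $d/(d-1)\le2$, and $K>k/4$, the replacement changes (9) by at most
$$K^{-d}\sum_j2^{-|j|}\cdot2^nC_d\,M^{-d/(d-1)}\,2^{|j|/2}\le C\,k^{-d}M^{-d/(d-1)}.$$

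*Adding up.* The number of main terms and corrections depends only on $n$. We have thus built a network with at most
$$C'M+C''(\log 2k)^{1+\eta}$$
rules and with error at most $C\,\Phi_n(M,k)$. Here $C'$ depends only on $n$, and $C''$ only on $n$ and $\eta$. If $m\ge2C''(\log 2k)^{1+\eta}$, then the choice $M=m/(2C')$ gives at most $m$ rules and error $O(\Phi_n(m,k))$. ∎

### Proof of Proposition 3

For the upper bound, take $k=\lceil2^{m^{1-\eta}}\rceil$. Then $(\log 2k)^{1+\eta}=O(m^{1-\eta^2})$, so Proposition 2 applies for large $m$. It gives an error of at most $Ck^{-2}$, which is below $2^{-m^{1-\eta}}$ for large $m$.

For the lower bound, set all variables except $x_1$ and $x_2$ equal to 1. The network takes the form
$$F=w_0+\sum_{l=1}^mw_l\min\bigl(a_l(x_1),b_l(x_2)\bigr).$$
Color each point by the set of indices $l$ for which $a_l(x_1)\le b_l(x_2)$. There are at most $q=2^m$ colors. On each color class, $F$ is a function of $x_1$ plus a function of $x_2$.

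In the unit square, consider a grid with step $q^{-3}$ that has $q+1$ rows and $q^3$ columns. Each column contains two points of the same color. There are only $q\binom{q+1}{2}<q^3$ choices of a color and a pair of rows, so two columns share such a choice.

We get a rectangle whose four corners have the same color. The mixed difference of $F$ over it is 0, while that of $x_1x_2$ is at least $q^{-6}$. Hence $4\|\Pi_n-F\|\ge64^{-m}$. ∎

### Proof of Proposition 4

**The lower bound.** Choose $S_0$ with $|S_0|=D$ and $\partial_{S_0}f\not\equiv0$. For each $d=2,\dots,D$, choose $S\subseteq S_0$ with $|S|=d$. Then $\partial_Sf\not\equiv0$, since otherwise $\partial_{S_0}f$ would vanish on the cube. By continuity, $|\partial_Sf|$ is bounded away from zero on some small cube. Applying Lemma 1 for each $d$, we get the lower bound.

**An expansion of $f$.** For $T\subseteq\{1,\dots,n\}$, let $x^T$ be obtained from $x$ by setting the coordinates outside $T$ to 0. By inclusion-exclusion,
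$$f=\sum_Sf_S,\qquad f_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x^T).$$
The function $f_S$ is infinitely differentiable and depends only on the variables in $S$. It is a mixed difference of $f$, and hence an integral of $\partial_Sf$. So it vanishes on the cube when $|S|>D$.

Multiply each remaining $f_S$ by a smooth cut-off in its own variables, equal to 1 on $[0,1]^{|S|}$ and supported in $(-1,2)^{|S|}$. Extend the result with period 4, and expand it into products of sines and cosines. The coefficients decrease faster than every power of the frequency.

A sine or cosine $u$ with $|u'|\le\nu$ can be written on $[0,1]$ as
$$u(x)=\bigl(1+\nu x+u(x)\bigr)-(1+\nu x).$$
Both terms are non-decreasing, with values in $[0,2+\nu]$. We substitute this expression, normalize the factors, add factors equal to 1 where needed, and list the terms in order of increasing frequency. The number of terms up to a given frequency grows polynomially. So we obtain
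$$f(x)=\sum_{j=1}^\infty c_j\prod_{i\in S_j}u_{ji}(x_i),\tag{10}$$
where $|S_j|=D$, the functions $u_{ji}:[0,1]\to[0,1]$ are continuous and non-decreasing, and $c_j=O(j^{-B})$ for every $B>0$.

**The upper bound.** For $j\le m^{1/4}$, put $m_j=\lfloor m/(2j^2)\rfloor$. Then $\sum_jm_j\le m$, and for $m\ge4$,
$$m_j\ge\frac{m}{4j^2}\ge\frac{\sqrt m}{4}.$$
Since $k\le m^A$, Proposition 2, with $D$ variables and $\eta=1$, applies to all pairs $(m_j,k)$ once $m$ exceeds a bound depending on $D$ and $A$. It provides a network with $m_j$ rules that approximates $\Pi_D$ with error at most
$$C\,\Phi_D(m_j,k)\le16\,C\,j^4\,\Phi_D(m,k).$$

Substitute the functions $u_{ji}$ for the inputs of this network, and give the variables outside $S_j$ the membership function 1. If $\varphi$ is a $k$-piece function, then so is $\varphi\circ u_{ji}$. Adding the resulting networks with the coefficients $c_j$ from (10), we get
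$$E(f;m,k)\le16\,C\,\Phi_D(m,k)\sum_{j\ge1}j^4|c_j|+\sum_{j>m^{1/4}}|c_j|.$$
The first series converges. The second sum is $O(m^{-2A-2})$, and $m^{-2A-2}\le(km)^{-2}\le\Phi_D(m,k)$.

This proves the upper bound for large $m$. Only finitely many pairs $(m,k)$ remain, and we cover them by increasing $C(f,A)$. ∎

### Proof of Proposition 5

Put $r=d-1$. For $\xi\in\mathbb R^r$, let
$$P(\xi)=\xi_1\cdots\xi_r\cdot(\xi_1+\dots+\xi_r).$$
The degree $d$ of this form exceeds the number of its variables. This is the reason why no logarithm appears.

**Choice of a lattice.** We claim that there is an invertible $r\times r$ matrix $W$ for which
$$Z=\sum_{z\in\mathbb Z^r\setminus\{0\}}\frac1{|P(Wz)|}<\infty.\tag{11}$$

Fix $s$ with $r/d<s<1$, and let $\Omega=\{\xi:\frac12\le\|\xi\|_\infty\le\frac32\}$. Then $|P|^{-s}$ is integrable over $\Omega$. Indeed, on the part of $\Omega$ where $|\xi_i|\ge\frac12$, the factor $|\xi_i|^{-s}$ is bounded. The other $r$ linear factors of $P$ are linearly independent, so they can be taken as coordinates. The integral then converges because $s<1$.

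Let $W=I+X$, where the entries of $X$ are independent and uniform on $[-\frac1{2r},\frac1{2r}]$. Then $\|Xv\|_\infty\le\frac12\|v\|_\infty$ for all $v$, so $W$ is invertible.

If $\|v\|_\infty=1$, then $Wv\in\Omega$. The coordinates of $Wv$ are independent. Each has density at most $r$, since it includes an independent summand that is uniform on an interval of length $1/r$. By homogeneity, for $z\ne0$,
$$\mathbb E\,|P(Wz)|^{-s}\le\|z\|_\infty^{-ds}\cdot r^r\int_\Omega|P(\xi)|^{-s}\,d\xi.$$
Since $ds>r$, these bounds are summable over $z\in\mathbb Z^r\setminus\{0\}$. So $\sum_{z\ne0}|P(Wz)|^{-s}$ is finite for some $W$. For this $W$, all terms are finite, and all but finitely many are at most 1. As $s<1$, this implies (11). We fix this $W$.

**The measure.** Let $\Gamma=(W^{T})^{-1}\mathbb Z^r$ be the lattice dual to $W\mathbb Z^r$, let $V$ be its covolume, and let $0<h\le1$. For each $u\in h\Gamma$, consider the line
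$$t\mapsto(u_1+t,\dots,u_r+t,\ t),$$
with the measure $Vh^r\,dt$. Let $\mu$ be the sum of these measures, restricted to $[0,1]^d$.

A line can meet the cube only if $u\in[-1,1]^r$. So $\mu$ is a segment measure with at most $C_0h^{-r}$ segments, where $C_0$ depends only on $W$.

**The error.** For the corner box $B=\prod_a[0,b_a)$, let $g(u)$ be the length of the set of those $t$ for which the line indexed by $u\in\mathbb R^r$ is in $B$. With the convention $u_d=0$,
$$g(u)=\max\Bigl(0,\ \min_{a\le d}(b_a-u_a)+\min_{a\le d}u_a\Bigr).$$
So $g$ is continuous and compactly supported, and $\mu(B)=Vh^r\sum_{u\in h\Gamma}g(u)$.

The change of variables $y=(u_1+t,\dots,u_r+t,t)$ has Jacobian 1. So the Fourier transform of $g$ is
$$\hat g(\xi)=\int_B\exp\Bigl(-2\pi\mathrm i\bigl(\xi_1y_1+\dots+\xi_ry_r-(\xi_1+\dots+\xi_r)y_d\bigr)\Bigr)dy.$$
This integral is a product of $d$ one-dimensional integrals. Therefore
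$$\hat g(0)=\operatorname{vol}(B),\qquad|\hat g(\xi)|\le\frac1{\pi^d\,|P(\xi)|}.$$

The continuous periodic function $v\mapsto Vh^r\sum_{u\in h\Gamma}g(v+u)$ has the Fourier coefficients $\hat g(Wz/h)$, $z\in\mathbb Z^r$. By (11), they are absolutely summable, so this function equals its Fourier series everywhere. At $v=0$, we get
$$|\mu(B)-\operatorname{vol}(B)|\le\sum_{z\ne0}|\hat g(Wz/h)|\le Z\,h^d.$$

If $M\ge C_0$, we take $h=(C_0/M)^{1/r}$. This gives at most $M$ segments and an error of at most $Z\,(C_0/M)^{d/(d-1)}$. If $M<C_0$, we take the zero measure, whose error is at most $1\le(C_0/M)^{d/(d-1)}$. ∎
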